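# Feedback versus Symplecticity: A Rigidity Theorem and a Two-Product Method for Optimization with Orthogonality

Claude

*Autonomous unpublished manuscript*

## Abstract

Feedback keeps a momentum method near the tangent bundle of the Stiefel manifold using matrix products alone. Symplectic integrators have better long-time behavior, but they cost more. We ask whether a feedback scheme can be symplectic *on its own attractor*, where both the attractor and the symplectic form may depend on the loss. For schemes with one gradient per step, we prove that this forces the iterates started at rest to be *exactly* orthogonal. Hence no scheme built from sums and products is symplectic in this sense, whatever its degree and memory. In the other direction, we show that *two* matrix products per step suffice to keep orthogonality, and to follow a symplectic integrator, to *any prescribed order*.

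## Introduction

Gradient descent with momentum is a damped mechanical system. With momentum factor $\beta$, each step multiplies the symplectic form by exactly $\beta$, whatever the loss. In particular, the rate at which phase volume contracts is the one chosen by the user.

Under an orthogonality constraint, this structure can be retained by solving for the constraint force at every step. Bu and Chang (2022) avoid that cost with Feedback Gradient Descent (FGD). They extend the dynamics off the tangent bundle of the Stiefel manifold, make the bundle attractive, and approximate the remaining inverse by a polynomial.

It is not clear that the structure must be lost in this way. Attraction concerns the directions transverse to the attractor, while symplecticity concerns the directions along it. A well-designed feedback, perhaps with memory, might deform the tangent bundle slightly and preserve a deformed symplectic form.

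In this paper, we show that no polynomial feedback does so, and that a very cheap one does so approximately. Our contributions are threefold.

- If a feedback scheme contracts phase volume on its attractor at the correct rate for all minibatch losses, then it is *exactly orthogonal* (Theorem 2). This excludes every polynomial scheme (Corollary 4).
- Without friction, the obstruction appears for a *single generic loss*, at every small learning rate (Theorem 5).
- We introduce Integral Feedback Gradient Descent (IFGD). For any fixed $r$, a smooth full-batch loss and steps of length $O(h)$, it has orthogonality error $O(h^{r+2})$ with two products per step. Without friction, it conserves energy up to $O(h^2)$ for $h^{-r-1}$ steps (Theorem 7).

## Related Work

**Hard Constraints.** SHAKE and its phase-space form RATTLE are the standard symplectic methods for constrained systems (Hairer, Lubich, and Wanner 2006). França et al. (2021) use a damped version for optimization. Kong, Wang, and Tao (2022) keep both Stiefel constraints exactly by means of an inverse square root.

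**Soft Constraints and Feedback.** FGD builds on Feedback Integrators (Chang, Jiménez, and Perlmutter 2016). Landing methods (Ablin and Peyré 2022) also use only products. For steps of length $h$, the residual is $O(h^2)$ for Landom+ (Zeng et al. 2026), and $o(h^{7/2})$ with five products for POGO (Javaloy and Vergari 2026). These bounds allow noisy gradients. For a smooth full-batch loss, IFGD reaches every order with two products. Its ingredients are classical: constraint stabilization (Baumgarte 1972), integral control of multipliers (Stooke, Achiam, and Abbeel 2020), and error shaping as in sigma-delta modulation (Daubechies and DeVore 2003). Kolafa (2004) uses extrapolation for a similar purpose in molecular dynamics.

**Obstructions.** Ablin and Peyré (2022) observe that no retraction is polynomial, and Corollary 4 ends with their argument. That observation does not restrict methods that may leave the manifold, which are our subject. Ge and Marsden (1988) and Tupper (2006) obstruct exact energy conservation. Gajdoš, Brichta, and Kučera (2026) measure the defect of the canonical form for particular truncated implicit methods. We know of no earlier obstruction that covers all feedback laws and all modified forms. Testing for an invariant volume on periodic orbits goes back to Livšic and Sinai (1972), and prescribing derivatives along such orbits to Franks (1971).

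## Preliminaries

Let $M=\{\theta\in\mathbb R^{n\times p}:\theta^\top\theta=I\}$, with $m=\dim M\ge1$. We use the Frobenius inner product and write $\operatorname{Sym}X=(X+X^\top)/2$. The projection onto $T_\theta M$ is $P_\theta u=u-\theta\operatorname{Sym}(\theta^\top u)$. The learning rate is $\eta$, the friction is $\gamma\in[0,1)$, and $\beta=1-\gamma$.

A *scheme* has a state $x=(\theta,y)\in\mathbb R^N$, where $y$ holds the momentum and any other memory. Write $Cx=\theta$ and $\rho(\theta)=(\theta,0)$. Given losses $\mathcal L_k$, the update is
$$x_{k+1}=\Phi(x_k,u_k),\qquad u_k=-\eta\nabla\mathcal L_k(Cx_k),$$
where $\Phi$ is real analytic near $\rho(M)\times\{0\}$.

We call $\Phi$ a *feedback scheme* if the following hold for every $\theta\in M$. Here $A=\partial_x\Phi$ and $B=\partial_u\Phi$ are taken at $(\rho(\theta),0)$.

- **(F1)** $\Phi(\rho(\theta),0)=\rho(\theta)$.
- **(F2)** There is an $A$-invariant splitting $\mathbb R^N=S\oplus F$ into slow and fast parts, and the eigenvalues on $F$ have modulus less than $\beta$. Let $\Pi$ be the projection onto $S$ along $F$.
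- **(F3)** $S$ has linear coordinates $(\xi,v)\in T_\theta M\times T_\theta M$ in which $C(\xi,v)=\xi$ and
$$A(\xi,v)+\Pi Bu=(\xi+v^+,v^+),\qquad v^+=\beta v+P_\theta u .$$

Thus the linearization at rest is the heavy ball, together with modes that decay faster than the momentum. The nonlinear terms are arbitrary.

For example, let $\phi$ and $\alpha$ be the velocity and feedback coefficient of FGD. Put $v=\eta\phi$, $a=\alpha\eta/2$, $G=\theta^\top\theta$ and $D=u-\gamma v$. Starting with the velocity update, FGD reads
$$
\begin{aligned}
v^+&=v+D-\theta G^{-1}\Big[\operatorname{Sym}(\theta^\top D)+v^\top v-G^{-1}\theta^\top v\operatorname{Sym}(\theta^\top v)+\tfrac a2(v^\top\theta G^{-1}+\theta^\top v)\Big],\\
\theta^+&=\theta+v^+-\theta G^{-1}\operatorname{Sym}(\theta^\top v^+)-\tfrac a2\theta(I-G^{-1}).
\end{aligned}\tag{1}
$$
Its linearization is (F3) on the tangential components and multiplication by $1-a$ on the normal ones. So FGD is a feedback scheme when $|1-a|<\beta$. The same holds for its practical version, which replaces $G^{-1}$ by $2I-G$ and is polynomial.

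Let $\Theta_K(\theta,u_0,\dots,u_{K-1})=Cx_K$ be the parameter reached from $x_0=\rho(\theta)$, where $\theta\in M$. We call the scheme *exact at $\theta_*$* if, for every $K$, the map $\Theta_K$ sends a neighborhood of $(\theta_*,0)$ into $M$. FGD is not exact, since a tangent input $u$ gives $\theta^{+\top}\theta^+=I+u^\top u$.

## Rigidity of Feedback

Fix a feedback scheme, a point $\theta_*\in M$ and the rest state $x_*=\rho(\theta_*)$. Take $A,B,S,F,\Pi$ at this point, and put $Z=-CA\Pi$. Choose $\kappa<\beta$ and norms on $S$ and $F$ such that
$$\|A|_F\|<\kappa<\|(A|_S)^{-1}\|^{-1}.$$
A subspace is *slow* if it is the graph of a linear map $S\to F$ of norm at most $1/2$. It is *fast* if it is such a graph over $F$.

A *trajectory* is a sequence $(x_k,u_k)_{k\in\mathbb Z}$ with $x_{k+1}=\Phi(x_k,u_k)$. Let $A_k,B_k$ be the partial derivatives of $\Phi$ along it. When the inputs come from losses, the Jacobian of step $k$ is $A_k+B_kH_kC$, where $H_k=-\eta\nabla^2\mathcal L_k(Cx_k)$. The first lemma parametrizes the trajectories near rest. Proofs omitted from the main text are in the supplementary material.

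**Lemma 1.** *For every small $\delta>0$ there is an open neighborhood $\mathcal O$ of $x_*$, of diameter $O(\delta)$, with the following properties. Let $w_k\in\mathbb R^{n\times p}$ and self-adjoint operators $H_k$ have norms less than $\delta$ for all $k\in\mathbb Z$.*

1. *Exactly one trajectory in $\mathcal O$ satisfies $u_k=Z(x_k-x_*)+w_k$.*
2. *There are unique slow subspaces $S_k$ and fast subspaces $F_k$ such that $A_k+B_kH_kC$ maps $S_k$ onto $S_{k+1}$ and $F_k$ into $F_{k+1}$. The space $S_k$ depends only on the data at times before $k$.*
3. *$x_k,S_k,F_k$ are continuous in $(w,H)$ for the product topology.*
4. *If the data have period $T$, so do $x_k,S_k,F_k$. The product of the Jacobians over one period has eigenvalues of modulus above $\kappa^T$ on $S_0$ and below $\kappa^T$ on $F_0$. This product, and its determinant $J_T$ on $S_0$, are analytic in the data.*

Let $\mathcal P_T$ be the open convex set of $T$-periodic data $(w,H)$. Every point of $\mathcal P_T$ is a training cycle for $T$ quadratic minibatch losses, namely
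$$\eta\mathcal L_k(\theta)=-\langle u_k,\theta-Cx_k\rangle-\tfrac12\langle\theta-Cx_k,H_k(\theta-Cx_k)\rangle .$$
We call the $2m$ eigenvalues on $S_0$ the *slow multipliers* of the cycle. Their product is $J_T$.

By a *slow manifold* we mean a locally invariant $C^1$ manifold that has slow tangent spaces and contains the cycles in $\mathcal O$. For cyclic minibatches we allow a periodic family of manifolds. This describes the attracting deformation of the tangent bundle given by invariant manifold theory. Our statements concern cycles, so they apply to every such manifold.

By uniqueness in Lemma 1, the tangent spaces of a slow manifold along a cycle are the $S_k$. Suppose each step multiplies some symplectic form on it by $\beta$, or merely some volume form by $\beta^m$. Then
$$J_T=\beta^{mT}.\tag{2}$$
This necessary condition involves neither the manifold nor the form. Our main theorem shows that it fails unless the scheme is exact.

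**Theorem 2.** *Suppose a feedback scheme is not exact at $\theta_*$. Then there is $T_0$ such that $J_T$ is nonconstant on $\mathcal P_T$ for every $T\ge T_0$. In particular, $|J_T|\ne\beta^{mT}$ on an open dense subset of $\mathcal P_T$ of full measure.*

**Proof.** The last assertion follows from the first by analyticity. We assume that $J_T$ is constant for infinitely many $T$, and prove exactness.

Take a trajectory from Lemma 1 and its splitting for $H=0$, with projections $\Pi_k$ onto $S_k$. For $k\ge j$, put
$$U(k,j)=A_{k-1}\cdots A_j,\qquad U^s(k,j)=U(k,j)\Pi_j .$$
For $k<j$, put $U^s(k,j)=(U(j,k)|_{S_k})^{-1}\Pi_j$. Define
$$s_{kj}=CU^s(k,j+1)B_j\quad(\text{all }j,k),\qquad f_{kj}=CU(k,j+1)B_j-s_{kj}\quad(k>j).$$
For $k>j$, these are the slow and fast parts of the response of the parameter at time $k$ to the input at time $j$. The key step is the following lemma.

**Lemma 3.** *Under our assumption, $s_{kk}=0$ for all $k$. Moreover, for $j<k$, either $f_{kj}=0$ or $s_{jk}=0$.*

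*Proof of Lemma 3.* Fix $j\le k$ and admissible $H$ supported in $[j,k]$. Let $W$ be the product of the Jacobians $A_i+B_iH_iC$ for $j\le i\le k$. We first show that
$$\det\big(U^s(j,k+1)W|_{S_j}\big)=1.\tag{3}$$

Cut a window of length $T$, centered at time $0$, out of $(w,H)$ and repeat it periodically. For these periodic data, keep the notation $S_j,F_j,U,U^s$ for the objects with $H=0$. As $T\to\infty$, the slow spaces at time $j$ with and without $H$ have the same limit, by parts 2 and 3 of Lemma 1. So the first is the graph of a map $Y_T:S_j\to F_j$ with $Y_T\to0$.

The return map with $H$ is $U(j+T,k+1)W$. Identifying the graph with $S_j$ through $\Pi_j$ gives
$$J_T(w,H)=\det\big(U(j+T,j)|_{S_j}\big)\,\det\big(U^s(j,k+1)W(I+Y_T)\big).$$
The first factor is $J_T(w,0)\ne0$. Hence the second is $1$ for infinitely many $T$, and (3) follows in the limit. Since (3) is polynomial in $H$, it holds for all self-adjoint $H_j,\dots,H_k$.

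For $j=k$, identity (3) and the rule $\det(I+XY)=\det(I+YX)$ give $\det(I+H_ks_{kk})=1$. The term linear in $H_k$ shows that $s_{kk}$ is skew-adjoint. A nonzero real skew-adjoint $s$ has $\det(I+s)>1$, so the choice $H_k=I$ gives $s_{kk}=0$.

Now let $j<k$, with only $H_j$ and $H_k$ nonzero. For $i\in\{j,k\}$, put
$$\hat B_i=U^s(j,i+1)B_i,\qquad \hat C_i=CU(i,j)|_{S_j},\qquad N_i=\hat B_iH_i\hat C_i .$$
Then $\hat C_i\hat B_l=s_{il}$. With $R=\hat B_kH_kf_{kj}H_j\hat C_j$, expanding $W$ gives
$$U^s(j,k+1)W|_{S_j}=I+N_j+N_k+N_kN_j+R=(I+N_k)(I+R)(I+N_j).$$
The last equality holds because $s_{kk}=s_{jj}=0$ implies $N_kR=RN_j=0$. The two outer factors have determinant $1$, since $N_i^2=0$. Therefore
$$\det(I+H_kf_{kj}H_js_{jk})=1 .$$
Take the rank-one operators $H_k=y\otimes y$ and $H_j=z\otimes z$. We obtain
$$\langle y,f_{kj}z\rangle\,\langle z,s_{jk}y\rangle=0\qquad\text{for all }y,z\in\mathbb R^{n\times p}.$$
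One of these two polynomials must vanish identically, which proves the lemma.

Return to the theorem and fix $K$. For $(\theta,u_0,\dots,u_{K-1})$ close to $(\theta_*,0)$, the run defining $\Theta_K$ extends to a trajectory of Lemma 1. Indeed, let it rest at $\rho(\theta)$ before time $0$, and take $w_k=0$ for $k\ge K$.

On the constant trajectory at $x_*$, condition (F3) gives
$$U^s(K,K+1)Bu=(0,\beta^{-1}P_{\theta_*}u),\qquad s_{jK}=-(\beta^{-1}+\dots+\beta^{-(K-j)})P_{\theta_*}\quad(j<K).$$
By continuity, on a neighborhood of $(\theta_*,0)$ the map $U^s(K,K+1)B_K$ has rank at least $m$, and $s_{jK}\ne0$ for $0\le j<K$. Lemma 3 then has two consequences there.

First, $s_{KK}=0$ says that $C$ annihilates a subspace of $S_K$ of dimension at least $m$. Hence $\dim CS_K\le m$.

Second, $f_{Kj}=0$ for $0\le j<K$. Hence $\partial\Theta_K/\partial u_j=s_{Kj}$ takes values in $CS_K$.

The derivative in $\theta$ also takes values in $CS_K$. To see this, note that the Jacobians before time $0$ all equal $\partial_x\Phi(\rho(\theta),0)$. By parts 2 and 4 of Lemma 1, $S_0$ contains the fixed vectors of this matrix. By (F1), these include $\rho(T_\theta M)$.

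Thus $D\Theta_K$ has rank at most $m$ near $(\theta_*,0)$. Since $\Theta_K(\theta,0)=\theta$, the rank is exactly $m$ near that point. By the constant rank theorem, $\Theta_K$ maps a small neighborhood into an $m$-dimensional submanifold. This submanifold contains a neighborhood of $\theta_*$ in $M$, so the two coincide near $\theta_*$. The scheme is exact. ∎

**Remark.** The proof reads as follows. Feedback corrects an error after it has occurred, which leaves a fast transient in the parameter. The Hessian of a later loss turns this transient into a force along the attractor, and that force changes phase volume.

**Corollary 4.** *A polynomial feedback scheme is exact nowhere. Hence it violates (2) on cycles arbitrarily close to every rest state.*

**Proof.** If the scheme is exact at $\theta_*$, the polynomial $u\mapsto\Theta_K(\theta_*,u,0,\dots,0)$ satisfies $\Theta_K^\top\Theta_K=I$ near $0$, and so everywhere. It is then bounded, hence constant. But its derivative at $0$ is
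$$CA^{K-1}B=(1+\beta+\dots+\beta^{K-1})P_{\theta_*}+o(1),$$
which is nonzero for large $K$. Now apply Theorem 2, in which $\delta$ may be taken arbitrarily small. ∎

Theorem 2 varies the loss from step to step. Without friction, one loss is enough. In the next theorem $\Phi$ is fixed, and losses carry the $C^2$ topology on a large closed ball.

**Theorem 5.** *Let $\beta=1$, and let the scheme be a feedback scheme that is not exact at $\theta_*$, for instance a polynomial one. Suppose $\theta_*$ is a critical point of $\mathcal L_0|_M$ whose Hessian has distinct positive eigenvalues. Then there are a $C^2$ neighborhood $\mathcal U$ of $\mathcal L_0$ and $\eta_0>0$ with the following property. For each $\eta\in(0,\eta_0)$ and every $\mathcal L$ in an open dense subset of $\mathcal U$, some periodic orbit has slow multipliers that are not invariant under $\lambda\mapsto1/\lambda$. For such $\mathcal L$, no slow manifold carries an invariant symplectic form.*

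## Integral Feedback Gradient Descent

No number of products makes a feedback scheme exactly symplectic. We now show that two products suffice to follow SHAKE to any order. Let $\tau$ be the backward shift of sequences and $\Delta=1-\tau$. For $r\ge1$, define scalars $\sigma_i$ by
$$\sigma(\tau)=1-(1-\tau)^{r+1}(1-\beta\tau)=\sum_{i=1}^{r+2}\sigma_i\tau^i .$$

> **Algorithm 1: Integral Feedback Gradient Descent**
>
> **Input:** $\eta$, $\gamma$, order $r$, loss $\mathcal L$, and $\theta_0\in M$. For $k<0$, set $\theta_k=\theta_0$ and $u_k=v_k=0$, $E_k=\Lambda_k=0$.
>
> For $k=0,1,2,\dots$:
> 1. $E_k=\theta_k^\top\theta_k-I$ and $u_k=-\eta\nabla\mathcal L(\theta_k)$.
> 2. Obtain $\Lambda_k$ from $\Delta^r\Lambda_k=\frac12\sum_{i=1}^{r+2}\sigma_iE_{k+1-i}$.
> 3. $v_k=\beta v_{k-1}+u_k-\theta_k\Lambda_k$ and $\theta_{k+1}=\theta_k+v_k$.

Step 2 is a scalar linear combination of $O(r)$ symmetric $p\times p$ matrices. The only products are $\theta_k^\top\theta_k$ and $\theta_k\Lambda_k$, as many as for a plain orthogonality penalty. The design rests on an exact identity.

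**Lemma 6.** *Put $d_k=2\operatorname{Sym}(\theta_k^\top u_k-E_k\Lambda_k)+v_k^\top v_k+\beta v_{k-1}^\top v_{k-1}$. Then, for all $k$,*
$$E_{k+1}=\Delta^rd_k,\qquad 2\Lambda_k=\sigma(\tau)d_k.\tag{4}$$
*Moreover, IFGD is a polynomial feedback scheme.*

**Proof.** We have
$$E_{k+1}-E_k=2\operatorname{Sym}(\theta_k^\top v_k)+v_k^\top v_k,\qquad E_k-E_{k-1}=2\operatorname{Sym}(\theta_k^\top v_{k-1})-v_{k-1}^\top v_{k-1}.\tag{5}$$
With step 3, these give $\Delta(1-\beta\tau)E_{k+1}=d_k-2\Lambda_k$. Apply $\Delta^r$ and use step 2 to get the first identity in (4). Substituting it back gives the second.

In the linearization at rest, the tangential parts of $(\theta_k,v_{k-1})$ decouple and satisfy (F3). For zero input, the linearization of $d_k$ vanishes. From any initial memory, (4) holds after finitely many steps. So the linearization is nilpotent on the normal parts and the memory. ∎

**Theorem 7.** *Fix $r\ge1$ and $\mathcal L\in C^\infty(\mathbb R^{n\times p})$. There are $c,h_0>0$ such that the following hold for $\eta=h^2$ with $0<h\le h_0$, and for every $\theta_0\in M$. Let $\ell\ge0$ be the least integer with $\gamma\beta^\ell\le h$, and put $k_0=c(1+\ell)$.*

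*(a) If $\gamma\ge c\eta$, then $\|\theta_k^\top\theta_k-I\|\le ch^{r+2}$ for all $k\ge k_0$. Moreover, $\theta_k^\top\theta_k\to I$, and every limit point is a critical point of $\mathcal L|_M$.*

*(b) If $\gamma=0$, the same residual bound holds for $k_0\le k\le h^{-r-2}$. In this range, the polar factors $q_k=\theta_k(\theta_k^\top\theta_k)^{-1/2}\in M$ satisfy the SHAKE recursion up to a small defect,*
$$\|q_{k+1}-2q_k+q_{k-1}+h^2\nabla\mathcal L(q_k)+q_k\Lambda_k\|\le ch^{r+4},\tag{6}$$
*and the energy $\mathcal E_k=\|v_k\|^2/(2h^2)+\frac12\big(\mathcal L(\theta_k)+\mathcal L(\theta_{k+1})\big)$ satisfies*
$$|\mathcal E_k-\mathcal L(\theta_0)|\le c\,(h^2+kh^{r+3}).\tag{7}$$

The initial phase has bounded length if $\gamma\le h$, and length $O(\log(1/h))$ for fixed $\gamma$. The discrete guarantee of Bu and Chang assumes bounded momentum. Here that bound is part of the proof.

## Examples

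### Toy Example

Consider FGD on the sphere ($p=1$), with no loss, no friction and $0<a<2$. Put $t=\theta^\top v$, and let $\mu=G\|v\|^2-t^2$ be the squared angular momentum. With
$$b=1-\tfrac a2(1-1/G),\qquad \tilde t=t-\mu/G-\tfrac a2t(1+1/G),$$
the update (1) reduces to
$$G^+=b^2G+\mu/G,\qquad t^+=b\tilde t+\mu/G,\qquad \mu^+=(b-\tilde t/G)^2\mu .$$
The eigenvalues at $(G,t,\mu)=(1,0,0)$ are $1-a$, $1-a$ and $1$. The attracting center curve has $G=1+\mu/a+O(\mu^2)$ and $t=O(\mu^2)$. On it,
$$\mu^+=\mu+\mu^2+O(\mu^3).$$
So FGD gains energy at a leading rate that does not depend on the gain. From speed $h$, the kinetic energy doubles in about $h^{-2}/2$ steps. In the same situation IFGD conserves $\theta v^\top-v\theta^\top$, and hence $\mu$, exactly.

### Necessity of the Hypotheses

Any two of the three properties in Corollary 4 can hold together.

**Polynomial and attracting.** IFGD and the practical version of FGD are examples.

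**Attracting and symplectic.** Damped SHAKE uses step 3 of Algorithm 1, with the small symmetric $\Lambda_k$ for which $\theta_{k+1}\in M$. It is a feedback scheme with nilpotent fast part. After two steps it lies on $\{\theta\in M,\ \theta-v\in M\}$, where
$$d\big(\tfrac12\|v_k\|^2-\eta\mathcal L_k(\theta_k)\big)=\langle v_k,d\theta_{k+1}\rangle-\beta\langle v_{k-1},d\theta_k\rangle .$$
Taking exterior derivatives shows that each step multiplies the symplectic form by $\beta$.

**Polynomial and symplectic.** The Euclidean heavy ball on $\mathcal L+\frac a{4\eta}\|\theta^\top\theta-I\|^2$ multiplies the ambient symplectic form by $\beta$. Its normal eigenvalues come in pairs with product $\beta$, so (F2) fails.

## Conclusion and Discussion

We have shown that a feedback scheme must be exactly orthogonal in order to be symplectic on its attractor, which rules out all polynomial schemes. We have also shown that memory can replace additional products: two products per step follow SHAKE to any fixed order.

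Theorems 2 and 5 use only that $M$ is an analytic submanifold, so they apply to other holonomic constraints. They are qualitative and give no lower bound on the size of the defect. We have not treated schemes with several gradients per step. Theorem 7 relies on a smooth full-batch loss, and we make no claim about its order under minibatch noise or about performance on neural networks.

## Supplementary Material

### Proof of Lemma 1

The matrix $A+BZ$ agrees with $A$ on $F$. On $\mathbb R^N/F$ it induces the nilpotent map $(\xi,v)\mapsto(0,-\xi)$. So it is a contraction in a suitable norm. For $\|w\|<\delta$, the maps $x\mapsto\Phi(x,Z(x-x_*)+w)$ are then uniform contractions of a closed ball of radius $O(\delta)$ into its interior $\mathcal O$.

For matrices close to $A$, taking images is a uniform contraction on the set of slow subspaces, and taking preimages is a uniform contraction on the set of fast subspaces. This is the usual graph transform. In the maximum of the two chosen norms, such matrices multiply lengths by more than $\kappa$ on slow subspaces and by less than $\kappa$ on fast ones.

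A two-sided sequence of uniform contractions of a compact set has exactly one orbit. Each term of that orbit depends only on the maps applied before it, and its dependence on distant maps is exponentially small. Applying this forward in time to states and slow subspaces, and backward to fast subspaces, proves parts 1–3.

Uniqueness gives periodicity, and the length estimates give the spectral gap. A periodic state is the fixed point of an analytic contraction, so it is analytic in the data. The spectral projection across $|\lambda|=\kappa^T$ is analytic as well, and hence so is $J_T$. ∎

### Proof of Theorem 5

**Step 1: the fixed point.** Write $\eta=h^2$. The splitting in (F2) is spectral, so it depends analytically on the base point. So do the coordinates $\xi=Cx$ and $v=C(A-I)x$ on $S$. States near $x_*$ can therefore be written uniquely as
$$x=\rho(q)+(0,h\pi)_q+h\zeta,\qquad q\in M,\quad \pi\in T_qM,\quad \zeta\in F(q),$$
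where $(0,h\pi)_q$ is the vector of $S(q)$ with these coordinates. In local trivializations, Taylor expansion of $\Phi$ at $(\rho(q),0)$ gives
$$\frac{q^+-q}h=\pi+O(h),\qquad \frac{\pi^+-\pi}h=-P_qg+Q_q(\pi,\zeta)+O(h),\qquad \zeta^+-\zeta=(A|_{F(q)}-I)\zeta+O(h).$$
Here $g=\nabla\mathcal L(q+hC\zeta)$, the map $Q_q$ is homogeneous quadratic, and each $O(h)$ is $h$ times an analytic function of $(h,q,\pi,\zeta,g)$.

The right-hand sides depend continuously on $(h,\mathcal L)$ in the $C^1$ topology. At $(h,\mathcal L)=(0,\mathcal L_0)$ they vanish at $(\theta_*,0,0)$, with invertible derivative
$$\operatorname{diag}(\Omega,\ A|_F-I),\qquad \Omega=\begin{pmatrix}0&I\\-\operatorname{Hess}(\mathcal L_0|_M)&0\end{pmatrix}.$$
So there is a unique nearby fixed point $\bar x$ for all $h<h_0$ and $\mathcal L\in\mathcal U$.

Write $\varepsilon$ for quantities that become uniformly small as $h_0$ and $\mathcal U$ shrink. The Jacobian at $\bar x$ has the form
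$$\begin{pmatrix}I+h(\Omega+\varepsilon)&h\varepsilon\\ \varepsilon&A|_F+\varepsilon\end{pmatrix}.$$
Its spectral subspace for the eigenvalues near $1$ is a graph of slope $\varepsilon$ over $(q,\pi)$, on which it acts as $I+h(\Omega+\varepsilon)$. The matrix $\Omega$ has simple eigenvalues $\pm i\omega_j\neq0$, and its eigenvectors have nonzero $q$-component. Hence the slow multipliers are simple, of the form
$$\lambda_{\pm j}=1+h(\pm i\omega_j+\varepsilon),$$
and their eigenvectors $e$ satisfy $Ce\ne0$. We shrink $h_0$ and $\mathcal U$ so that the data $(\bar w,\bar H)$ of $\bar x$ lie in $\mathcal P_1$.

**Step 2: a resonant loss.** Fix $h<h_0$. Call a loss *obstructed* if it has a periodic orbit, with data in some $\mathcal P_T$, that has no multiplier equal to $1$ and whose multiset of slow multipliers is not invariant under inversion. Such an orbit persists under $C^2$-small changes of the loss, so obstructed losses form an open set. Suppose that a nonempty open set $\mathcal V\subset\mathcal U$ contains none of them.

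For $\mathcal L\in\mathcal V$, the number $1/\overline{\lambda_1}=1+h(i\omega_1+\varepsilon)$ is a slow multiplier of $\bar x$. It must equal $\lambda_1$, so $|\lambda_1|=1$.

Choose a polynomial $\mathcal L\in\mathcal V$. Then $\lambda_1$ is analytic and nonconstant as a function of $h\in(0,h_0)$. Replacing $\mathcal L$ by $t^2\mathcal L$ is the same as replacing $h$ by $th$. So $\lambda_1$ covers an arc of the unit circle as $t$ varies near $1$. After such a rescaling within $\mathcal V$, we may assume that $\lambda_1$ is a primitive $T$-th root of unity, with $T\ge T_0$ as in Theorem 2.

**Step 3: a cycle with distinct parameters.** Let $e$ be the corresponding eigenvector and $\chi_k=\operatorname{Re}(z\lambda_1^ke)$. For $z\in\mathbb C$ outside finitely many real lines, the $T$ matrices $C\chi_k$ are distinct. Fix such a $z$ and put
$$w_k=\bar w+t(\bar HC-Z)\chi_k$$
for small $t>0$. The linearized recursion of Lemma 1 has the unique periodic solution $t\chi_k$. Hence the cycle determined by $w$ satisfies
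$$x_k=\bar x+t\chi_k+O(t^2),\qquad u_k=-\eta\nabla\mathcal L(Cx_k)+O(t^2).$$

The points $Cx_k$ are separated by distances of order $t$. Near each one, add to $\mathcal L$ an affine function that vanishes there and corrects the gradient, multiplied by a cutoff at scale $t$ that equals $1$ near the point. The supports can be taken disjoint, and the total $C^2$ norm is $O(t)$. For small $t$, we obtain a loss in $\mathcal V$ that has this cycle as a periodic orbit.

Now fix $t$. Adding quadratic functions with the same cutoffs realizes every nearby point of $\mathcal P_T$ by a single loss in $\mathcal V$.

**Step 4: the contradiction.** By Theorem 2, the analytic function $J_T^2-1$ is not identically zero on $\mathcal P_T$. Neither is $\det(I-\mathcal M)$, where $\mathcal M$ is the full return Jacobian. Indeed, it is nonzero at the fixed point of Step 1 for a learning rate so small that no slow multiplier is a $T$-th root of unity.

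So both functions are nonzero at some point realized in Step 3. Slow multipliers invariant under inversion would give $J_T^2=1$. The corresponding loss is therefore obstructed and lies in $\mathcal V$, a contradiction.

Finally, an invariant symplectic form on a slow manifold would make the return map on $S_0$ symplectic, and the spectrum of a symplectic map is invariant under inversion. ∎

### Proof of Theorem 7

Let $\omega$ be the oscillation of $\mathcal L$ on the ball $\|\theta\|\le2\sqrt p$, and put $R=1+\sqrt{2\omega+2}$. We first assume
$$\|v_k\|\le Rh\qquad(k\le K),\tag{8}$$
and close this assumption by induction in Steps 3 and 4. It holds for $K=0$ when $h$ is small. All implied constants are independent of $K$, $\gamma$, $\theta_0$ and $h$.

**Step 1: size.** Suppose $\|d_i\|\le c_0h^2$ for $i<k$, where $k\le K$. By (4), $\|E_k\|$ and $\|\Lambda_k\|$ are at most $2^{r+2}c_0h^2$. So $\theta_k$ lies in the ball, and
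$$\|d_k\|\le(c_1+2R^2)h^2+2^{2r+5}c_0^2h^4,$$
where $c_1$ depends only on $\mathcal L$ and $p$. Take $c_0=c_1+2R^2+1$ and $h$ small. By induction, $d_k=O(h^2)$ for $k\le K$, and $E_k,\Lambda_k=O(h^2)$ for $k\le K+1$.

**Step 2: smoothness in time.** Write $X\prec_jh^a$ if $\Delta^iX_k=O(h^{a+i})$ for $0\le i\le j$ and $c'(1+\ell)\le k\le K$, with some constant $c'$. By the discrete Leibniz rule, exponents add under products.

Also, $X\prec_j1$ implies $\varphi(X)\prec_j1$ for smooth $\varphi$. To see this, interpolate $j+1$ consecutive terms by a polynomial at nodes spaced $h$ apart. Its derivatives are bounded between the nodes, so the ordinary chain rule applies.

We claim that $v\prec_jh$ and $d\prec_jh^2$ for each fixed $j$. The case $j=0$ is (8) and Step 1. Assume the claim for $j$. Then $\theta\prec_{j+1}1$ and $u\prec_{j+1}h^2$. By (4), $E,\Lambda\prec_jh^2$. So $g=u-\theta\Lambda\prec_jh^2$.

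The sequence $y=\Delta^jv$ satisfies $y_k=\beta y_{k-1}+\Delta^jg_k$. Let $k_1$ be an index from which the preceding bounds hold. Summing the recursion gives
$$\gamma\|y_k\|\le\gamma\beta^{k-k_1}O(h^{j+1})+O(h^{j+2}),$$
which is $O(h^{j+2})$ once $k\ge k_1+\ell$. Thus $\Delta y_k=-\gamma y_{k-1}+\Delta^jg_k=O(h^{j+2})$, that is, $v\prec_{j+1}h$.

Next, $E\Lambda\prec_jh^4$ implies $E\Lambda\prec_{j+1}h^3$. The other terms of $d$ are $\prec_{j+1}h^2$ by the product rule. This proves the claim. Taking $j=r+2$ and using (4), we get
$$E\prec_2h^{r+2}.\tag{9}$$

**Step 3: part (a).** Put $\Sigma=\sum_{k\le K}\|v_k\|^2$ and $\Gamma=\sum_{k\le K}\|\Delta d_k\|^2$. We have $\Delta d_0=O(h^2)$, and for $k\ge1$,
$$\|\Delta d_k\|\le O(h)\big(\|v_k\|+\|v_{k-1}\|+\|v_{k-2}\|\big)+O(h^2)\big(\|E_k\|+\|E_{k-1}\|\big).$$
Since $r\ge1$, both $E_k$ and $\Delta\Lambda_k$ are linear combinations of boundedly many earlier values of $\Delta d$, with bounded coefficients. Hence $\Gamma=O(h^2\Sigma+h^4\Gamma+h^4)$, and so $\Gamma=O(h^2\Sigma+h^4)$.

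Take the inner product of the velocity update with $v_k$. By (5), Taylor's theorem and Step 1,
$$\gamma\|v_k\|^2+\tfrac\beta2\big(\|v_k\|^2-\|v_{k-1}\|^2\big)\le h^2\big(\mathcal L(\theta_k)-\mathcal L(\theta_{k+1})\big)-\tfrac12\langle\Lambda_k,E_{k+1}-E_k\rangle+O(h^2)\|v_k\|^2 .$$
Summation by parts gives
$$\sum_{k=0}^K\langle\Lambda_k,E_{k+1}-E_k\rangle=\langle\Lambda_K,E_{K+1}\rangle-\sum_{k=0}^K\langle\Delta\Lambda_k,E_k\rangle=O(h^4+\Gamma).$$
For $\gamma\ge ch^2$ with $c$ large, the terms $O(h^2\Sigma)$ are absorbed. For small $h$ we obtain
$$\tfrac12\|v_K\|^2\le\tfrac\gamma2\Sigma+\tfrac\beta2\|v_K\|^2\le(\omega+1)h^2 .$$

Thus $\|v_{K+1}\|\le(R-1)h+O(h^2)\le Rh$. So (8), and with it (9), holds for all time. The sums $\Sigma$ and $\Gamma$ stay bounded, so $v_k\to0$ and $E_k\to0$. The update then gives $\eta\nabla\mathcal L(\theta_k)+\theta_k\Lambda_k\to0$, with $\Lambda_k$ symmetric and bounded. Hence $\nabla\mathcal L$ is normal to $M$ at every limit point.

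**Step 4: part (b).** Now $\gamma=0$ and $\ell=0$. By (9), $q-\theta=\theta\big((I+E)^{-1/2}-I\big)\prec_2h^{r+2}$. Substituting this into $\Delta^2\theta_{k+1}=u_k-\theta_k\Lambda_k$ proves (6) for $k_1\le k\le K-1$, where $k_1$ is a constant.

A RATTLE step sends $(q,\pi)\in TM$ to $(q',\pi')\in TM$. Here $q'$ is the nearby point of $M$ determined by the first of the equations
$$P_q(q'-q)=h\pi-\tfrac{h^2}2P_q\nabla\mathcal L(q),\qquad \pi'=P_{q'}\Big(\frac{q'-q}h-\frac h2\nabla\mathcal L(q')\Big).$$
We use the following known result (Hairer 2003; Hairer, Lubich, and Wanner 2006, Section IX.5). For every $s$ there is a smooth function
$$\tilde H(q,\pi)=\tfrac12\|\pi\|^2+\mathcal L(q)+O(h^2)$$
on $TM$, polynomial in $h$, that changes by $O(h^s)$ in one RATTLE step, uniformly on compact sets. Take $s=r+3$.

Define $\pi_k=P_{q_k}\big((q_{k+1}-q_k)/h+\frac h2\nabla\mathcal L(q_k)\big)$, which is bounded by (8). RATTLE sends $(q_k,\pi_k)$ to $(q_{k+1},\pi')$, and by (6),
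$$\pi_{k+1}-\pi'=h^{-1}P_{q_{k+1}}\big(q_{k+2}-2q_{k+1}+q_k+h^2\nabla\mathcal L(q_{k+1})\big)=O(h^{r+3}).$$
Hence $\tilde H(q_k,\pi_k)$ changes by $O(h^{r+3})$ per step.

We have $q_{k+1}-q_k=v_k+O(h^{r+3})$, and the normal part of this difference is $O(h^2)$. Expanding $\|\pi_k\|^2$ and $\mathcal L(q_{k+1})$ therefore gives $\tilde H(q_k,\pi_k)=\mathcal E_k+O(h^2)$. During any bounded number of initial steps, $v_k=O(h^2)$, so $\mathcal E_k=\mathcal L(\theta_0)+O(h^2)$. This proves (7) for $k\le K-1$.

If $K\le h^{-r-2}+1$ and $h$ is small, then (7) gives $\|v_{K-1}\|\le(R-1)h$. Hence $\|v_{K+1}\|\le\|v_{K-1}\|+O(h^2)\le Rh$, which closes the induction. ∎

## References

- Ablin, P.; and Peyré, G. 2022. Fast and accurate optimization on the orthogonal manifold without retraction. *AISTATS*. arXiv:2102.07432.
- Baumgarte, J. 1972. Stabilization of constraints and integrals of motion in dynamical systems. *Comput. Methods Appl. Mech. Engrg.* 1.
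- Bu, F.; and Chang, D. E. 2022. Feedback Gradient Descent: Efficient and stable optimization with orthogonality for DNNs. *AAAI*. arXiv:2205.08385.
- Chang, D. E.; Jiménez, F.; and Perlmutter, M. 2016. Feedback integrators. arXiv:1606.05005.
- Daubechies, I.; and DeVore, R. 2003. Approximating a bandlimited function using very coarsely quantized data. *Ann. of Math.* 158.
- França, G.; Barp, A.; Girolami, M.; and Jordan, M. I. 2021. Optimization on manifolds: A symplectic approach. arXiv:2107.11231.
- Franks, J. 1971. Necessary conditions for stability of diffeomorphisms. *Trans. Amer. Math. Soc.* 158.
- Gajdoš, M.; Brichta, O.; and Kučera, V. 2026. Symplectic error of implicit symplectic integrators: A qualitative structural analysis. arXiv:2604.19272.
- Ge, Z.; and Marsden, J. E. 1988. Lie–Poisson Hamilton–Jacobi theory and Lie–Poisson integrators. *Phys. Lett. A* 133.
- Hairer, E. 2003. Global modified Hamiltonian for constrained symplectic integrators. *Numer. Math.* 95.
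- Hairer, E.; Lubich, C.; and Wanner, G. 2006. *Geometric Numerical Integration*, 2nd ed. Springer.
- Javaloy, A.; and Vergari, A. 2026. An embarrassingly simple way to optimize orthogonal matrices at scale. arXiv:2602.14656.
- Kolafa, J. 2004. Time-reversible always stable predictor–corrector method for molecular dynamics of polarizable molecules. *J. Comput. Chem.* 25.
- Kong, L.; Wang, Y.; and Tao, M. 2022. Momentum Stiefel optimizer, with applications to suitably-orthogonal attention, and optimal transport. arXiv:2205.14173.
- Livšic, A. N.; and Sinai, Ya. G. 1972. On invariant measures compatible with the smooth structure for transitive U-systems. *Soviet Math. Dokl.* 13.
- Stooke, A.; Achiam, J.; and Abbeel, P. 2020. Responsive safety in reinforcement learning by PID Lagrangian methods. *ICML*.
- Tupper, P. F. 2006. A non-existence result for Hamiltonian integrators. arXiv:math/0607641.
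- Zeng, Y.; Deng, Q.; Ge, D.; and Ye, Y. 2026. Infeasible momentum orthogonalized methods for optimization on the Stiefel manifold. arXiv:2610.41406.
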